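\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{statement}{Statement}

\newcommand{\conv}{\mathop{\rm conv}\nolimits}
\newcommand{\Vol}{\mathop{\rm Vol}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\artanh}{\mathop{\rm artanh}\nolimits}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}

\begin{document}

\title{Linear Separability of a Random Point from an Arbitrary Set in the $d$-dimensional Cube, Zonoid and Spherical Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic separation theorems say that in high dimension a random point can be cut off by a hyperplane from exponentially many other points. In applications the other points are seldom independent, so one wants to know how many arbitrarily placed points can be allowed. This amounts to finding the largest volume of a polytope with $n$ vertices in a given body. For the cube, the 1992 estimates of Dyer, F\"uredi and McDiarmid place the critical $n$ between $1.188^d$ and $1.214^d$. We close this gap: the least number of points whose convex hull fills half of the cube is of order $d^{3/2}(2/\sqrt e)^d$, and no zonoid needs fewer. More generally, we find the largest volume in the cube for all $d$ and $n$, up to an absolute constant factor in $n$ and a relative error $O(1/d)$. Random vertices are optimal to this accuracy. We also find the exact exponent for every distribution with i.i.d.\ coordinates in the cube, and the optimal order of the Elekes-type bound in a spherical layer. Finally, for every distribution there is a discriminant that never looks at the data and loses only a factor of order $d$ in the number of points.
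\end{abstract}

\section{Introduction}

Stochastic separation theorems \cite{GT,GGT} underlie fast correctors for artificial intelligence systems. A situation in which the system errs is cut off by a hyperplane from the stored situations in which it works properly. A typical theorem guarantees success with probability greater than $1-\vartheta$ as long as the number $n$ of stored points stays below an exponential function of the dimension $d$.

The distribution of the stored points is seldom known. The most robust theorems therefore assume only that the new point is random and that the stored points lie in a given region. The bound $1-n/2^d$ of Sidorov and Zolotykh \cite{SZ20} for the spherical layer is of this kind, since its proof does not use the randomness of the $n$ points. The true limits of such theorems are set by an extremal problem: how large can the convex hull of $n$ points in the region be? For arbitrary data, this problem also governs the question raised in \cite{SZ20} of when the Fisher discriminant is enough.

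For the cube, the known estimates \cite{DFM} do not even determine the base of the exponential. Here we determine the number of points needed for a given volume up to a constant factor, and we show that the cube is the least favourable zonoid. We then treat product distributions and the spherical layer. We also measure what is lost by a discriminant which, like Fisher's, is computed from the new point alone.

\section{Definitions}

A vector $A$ {\em separates} a point $Y\in\RR^d$ from a finite set $M$ if $(A,Y)>(A,X)$ for all $X\in M$. The point $Y$ is {\em linearly separable} from $M$ if some vector separates it, that is, if $Y\notin\conv M$. It is {\em Fisher separable} if $A=Y$ does. For a random $Y$, a {\em one-shot discriminant} is a random vector $A$ that may depend on $Y$ and on auxiliary randomness, but not on $M$.

For a compact set $K\subset\RR^d$ of positive volume put
$$
V(K,n)=\max_{M\subset K,\ |M|\le n}\frac{\Vol(K\cap\conv M)}{\Vol K}.
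$$
This is the probability that a uniform point of $K$ is not linearly separable from the worst set of $n$ points in $K$. Let $N(K,\vartheta)$ be the least $n$ with $V(K,n)\ge\vartheta$.

Let $Q_d=[-1,1]^d$, and let $\sigma$ be the uniform distribution on its vertices. Denote by $v(d,n)$ the expected fraction of $Q_d$ covered by the convex hull of $n$ independent points drawn from $\sigma$. Clearly $v(d,n)\le V(Q_d,n)$. A {\em zonotope} is a finite sum of segments, and a {\em zonoid} is a limit of zonotopes.

Let $B_d$ be the unit ball and $L_{d,r}=\{X: r\le\|X\|\le1\}$, where $0\le r<1$. As in \cite{SZ20}, $P(d,r,n)$ is the probability that each of $n$ independent uniform points of $L_{d,r}$ is linearly separable from the others.

The {\em depth} $\alpha_\mu(x)$ is the infimum of $\mu(H)$ over the closed half-spaces $H$ containing $x$. We write $\Phi$ for the standard normal distribution function and $s_+=\max(s,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants.

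\section{Previous works}

Elekes \cite{El} covered $\conv M$ by the balls with diameters $[0,X]$, $X\in M$, and obtained $V(B_d,n)\le n/2^d$. The proof of Theorem~1 in \cite{SZ20} extends this to
\begin{equation}\label{old-layer}
V(L_{d,r},n)\le n/2^d .
\end{equation}
Consequently $P(d,r,n)>1-\vartheta$ for $n<\sqrt{\vartheta2^d}$. In the other direction, $P(d,0,n)\to0$ for $n\ge d^{3/4+\varepsilon}2^{d/2}$ \cite{BF1}.

Dyer, F\"uredi and McDiarmid \cite{DFM} proved two results for the cube.
\begin{itemize}
\item For arbitrary points,
\begin{equation}\label{old-cube}
V(Q_d,n)\le \frac{n(d+1)}{1.18858^{\,d}} .
\end{equation}
This is the estimate behind the separation theorem for the cube in \cite{SZ19}.
\item For random vertices, $v(d,n)\to0$ if $n\le(2/\sqrt e-\varepsilon)^d$ and $v(d,n)\to1$ if $n\ge(2/\sqrt e+\varepsilon)^d$. Here $2/\sqrt e=1.21306\ldots$
\end{itemize}
This leaves open whether well-chosen points can be exponentially more efficient than random ones. We know of no later work that narrows the gap.

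The bound $V(B_d,n)\le(C\ln(2n/d)/d)^{d/2}$ for $n>d$ \cite{BF2,CP} carries over to the cube, but its factor $C^d$ prevents it from locating the threshold. For comparisons of best and random polytopes in fixed dimension see \cite{PSW}. The optimality of random constructions in growing dimension is discussed in \cite{HK}.

We use the following result of Hayakawa, Lyons and Oberhauser \cite[Theorem~14]{HLO}. For any distribution $\mu$ on $\RR^d$ and independent points $X_i$ drawn from $\mu$,
\begin{equation}\label{hlo}
n\,\alpha_\mu(x)\ge 3d\ \Rightarrow\ \PP\bigl(x\in\conv\{X_i\}_{i\le n}\bigr)>1-2^{-d}.
\end{equation}
We also use the Berry--Esseen inequality, and the inequalities of Brunn--Minkowski and Urysohn \cite{Sch}.

Several ingredients have precedents. The function $I$ below comes from \cite{DFM}, and depth estimates by a change of measure appear there and in \cite{BP,GGM}. Gaining a factor $d$ from a decomposition into simplices is in the spirit of the covering bound of \cite{CFR}. Stretching one segment of a zonotope is a device used in \cite{CG} for another functional. The leave-one-out count in Theorem~\ref{th-oneshot} is standard in learning theory \cite{Vap}.

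\section{New results}

For $u\in[-1,1]$ and $x\in Q_d$ put
$$
\ell(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u),\quad I(x)=\sum_{k=1}^d\ell(x_k).
$$
Note that $u^2/2\le\ell(u)\le u^2$, $\ell'=\artanh$ and $\ell''\ge1$. Let
$$
G_d(t)=\PP(I(Y)\le t),
$$
where $Y$ is uniform in $Q_d$. This is the distribution function of a sum of $d$ bounded i.i.d.\ variables. Our main theorem reduces the extremal problem to it.

\begin{theorem}\label{th-cube}
There are absolute constants $c_0,C_0>0$ such that the following holds for all $d\ge2$ and $t\ge1$.
\begin{enumerate}
\item[\rm 1.] If $n\le c_0\,d\sqrt t\,e^t$, then $V(Q_d,n)\le(1+1/d)\,G_d(t)$.
\item[\rm 2.] If $n\ge C_0\,d\sqrt t\,e^t$, then $v(d,n)\ge(1-2^{1-d})\,G_d(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $G_d(t)=1$ for $t\ge d$, we may assume $t\le d$.

{\em Step 1: exceptional points.} Let $\Delta(x)$ be the Euclidean distance from $x$ to $\{-1,0,1\}^d$. Markov's inequality for $\exp(-100d\Delta(Y)^2/t)$ bounds $\PP(\Delta(Y)<\sqrt t/10)$ by
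$$
\Bigl(2e\int_0^\infty e^{-100du^2/t}\,du\Bigr)^d=\Bigl(\frac{e\sqrt\pi}{10}\Bigr)^d\Bigl(\frac td\Bigr)^{d/2}.
$$
If all $|x_k|\le\sqrt{t/d}$, then $I(x)\le t$, so $G_d(t)\ge(t/d)^{d/2}$. As $e\sqrt\pi<5$, we get
\begin{equation}\label{exc}
\PP\bigl(\Delta(Y)<\sqrt t/10\bigr)\le2^{-d}G_d(t).
\end{equation}

{\em Step 2: change of measure.} For $x\in Q_d$ let $\sigma_x$ be the distribution on the vertices with independent coordinates and mean $x$. For $x$ in the open cube put
$$
S_x(X)=(\nabla I(x),X-x)=\sum_k\xi_k,
$$
where $\xi_k=a_k(X_k-x_k)$ and $a_k=\artanh x_k$. For $X_k=\pm1$ we have $\ln(1+x_kX_k)=\ell(x_k)+\xi_k$. Hence
\begin{equation}\label{tilt}
\sigma(X)=e^{-I(x)-S_x(X)}\,\sigma_x(X).
\end{equation}

Under $\sigma_x$ the $\xi_k$ are independent and centered, with $\EE\xi_k^2=a_k^2(1-x_k^2)$ and $|\xi_k|\le2|a_k|$. The function $|\artanh u|^p(1-u^2)/u^2$ is bounded for $p=2,3,4$. Also $u^2(1-u^2)\ge\frac34\min(|u|,1-|u|)^2$. Thus, for these $p$,
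\begin{equation}\label{mom}
\sum_k\EE|\xi_k|^p\le C\,I(x),\qquad \Var S_x\ge\tfrac34\Delta(x)^2.
\end{equation}
Suppose that $I(x)\le2t$ and $\Delta(x)\ge\sqrt t/20$. Then $\Var S_x\asymp t$, and the Berry--Esseen inequality gives
\begin{equation}\label{be}
\sup_s\bigl|\sigma_x(S_x\le s)-\Phi\bigl(s/\sqrt{\Var S_x}\bigr)\bigr|\le C/\sqrt t .
\end{equation}

The function $(1+s)_+^2e^{-s}$ is less than $2$, integrable and of bounded variation. So (\ref{tilt}) gives
\begin{equation}\label{sq0}
\EE_\sigma(1+S_x)_+^2\le2e^{-I(x)}
\end{equation}
for every $x$ in the open cube, and under the assumptions of (\ref{be}) it gives
\begin{equation}\label{sq1}
\EE_\sigma(1+S_x)_+^2\le C_1e^{-I(x)}/\sqrt t
\end{equation}
with an absolute constant $C_1$.

{\em Step 3: proof of item 1.} Let $X_1,\dots,X_n\in Q_d$ have a convex hull $P$ of positive volume. Triangulate $P$ without new vertices. The barycentric coordinates of a uniform point of a simplex are uniform on the standard simplex. The sum of their squares has mean $2/(d+2)$ and variance
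$$
\frac{4d}{(d+2)^2(d+3)(d+4)}.
$$
By Chebyshev's inequality it exceeds $4/(d+2)$ with probability less than $1/(d+7)$. Hence the convex set
$$
P'=\Bigl\{\sum_i\lambda_iX_i:\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_i^2\le\frac4d\Bigr\}
$$
has volume at least $\frac{d+6}{d+7}\Vol P$. By the Cauchy--Schwarz inequality, for all $w\in\RR^d$ and $s\in\RR$ its support function satisfies
$$
h_{P'}(w)\le s+\Bigl(\frac4d\sum_i\bigl((w,X_i)-s\bigr)_+^2\Bigr)^{1/2}.
$$

Let $g$ run over the $2^d$ changes of signs of the coordinates, and form the Minkowski average
$$
Z=2^{-d}\sum_g gP'\subset Q_d .
$$
The Brunn--Minkowski inequality gives $\Vol Z\ge\Vol P'$. For every convex function $\varphi$ and every $X\in Q_d$,
\begin{equation}\label{avg}
2^{-d}\sum_g\varphi(gX)\le\EE_\sigma\varphi ,
\end{equation}
because the left side is convex in $X$ and equality holds at the vertices. By (\ref{avg}) and the concavity of the square root,
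$$
h_Z(w)\le s+\Bigl(\frac{4n}d\,\EE_\sigma\bigl((w,X)-s\bigr)_+^2\Bigr)^{1/2}.
$$

For $x\in Z$ in the open cube take $w=\nabla I(x)$ and $s=(w,x)-1$. Since $(w,x)\le h_Z(w)$, we obtain
$$
1\le4c_0\sqrt t\,e^t\,\EE_\sigma(1+S_x)_+^2 .
$$
Let $c_0=\min(1/8,\,1/(4C_1))$. Then (\ref{sq0}) gives $I(x)\le2t$. If moreover $\Delta(x)\ge\sqrt t/10$, then (\ref{sq1}) applies and gives $I(x)\le t$. By (\ref{exc}),
$$
\frac{\Vol P}{\Vol Q_d}\le\frac{d+7}{d+6}\,(1+2^{-d})\,G_d(t)\le\Bigl(1+\frac1d\Bigr)G_d(t).
$$
The last step uses $d(d+7)\le6\cdot2^d$.

{\em Step 4: depth.} Let $x$ lie in the open cube and $I(x)\le t$. We claim that
\begin{align}
\alpha_\sigma(x)&\ge\exp(-t-Ct^{3/4}),\label{dep0}\\
\alpha_\sigma(x)&\ge c\,e^{-t}/\sqrt t\quad\text{if }\Delta(x)\ge\sqrt t/10.\label{dep1}
\end{align}
Let $H$ be a closed half-space containing $x$. If $0\in H$, then $\sigma(H)\ge1/2$. Otherwise let $z$ minimize $I$ on $H\cap Q_d$. At a boundary point of the cube the derivative of $I$ towards $x$ is $-\infty$, so $z$ lies in the open cube. Hence $H=\{S_z\ge0\}$. Since $\ell''\ge1$,
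\begin{equation}\label{sc}
I(z)\le t-\|x-z\|^2/2 .
\end{equation}
By (\ref{tilt}), for every $T>0$,
\begin{equation}\label{win}
\sigma(H)\ge e^{-I(z)-T}\,\sigma_z(0\le S_z\le T).
\end{equation}

A nonzero centered variable $W$ satisfies
\begin{equation}\label{pz}
\PP(W\ge0)\ge\frac{(\EE|W|)^2}{4\EE W^2}\ge\frac{(\EE W^2)^2}{4\EE W^4}
\end{equation}
by the Cauchy--Schwarz and H\"older inequalities. We now work under $\sigma_z$. Write $S_z=S'+S''$, where $S'$ collects the terms with $|a_k|\le1$. These terms have $\EE\xi_k^4\le C(\EE\xi_k^2)^2$, so $\sigma_z(S'\ge0)\ge c$.

If $\Var S''\ge1$, then (\ref{mom}) and (\ref{pz}) give $\sigma_z(S''\ge0)\ge c/t$. If $\Var S''<1$, then $\sigma_z(S''\ge0)\ge1/2$, because each term of $S''$ is negative with probability $(1-|z_k|)/2\le\EE\xi_k^2/2$. In both cases independence gives $\sigma_z(S_z\ge0)\ge c/t$.

By (\ref{mom}), $\EE S_z^4\le Ct^2$. So at least half of this probability lies in $[0,T]$ when $T$ is a large constant times $t^{3/4}$. Now (\ref{win}) yields
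\begin{equation}\label{crude}
\sigma(H)\ge\exp\bigl(-I(z)-Ct^{3/4}\bigr).
\end{equation}
This proves (\ref{dep0}), and also (\ref{dep1}) for bounded $t$.

Let $t$ be large and $\Delta(x)\ge\sqrt t/10$. If $\|x-z\|>\sqrt t/20$, then $I(z)\le t-t/800$ by (\ref{sc}), and (\ref{crude}) suffices. Otherwise $\Delta(z)\ge\sqrt t/20$ and (\ref{be}) applies to $z$. It gives $\sigma_z(0\le S_z\le T)\ge1/\sqrt t$ for a sufficiently large absolute constant $T$ and all large $t$. Then (\ref{win}) proves (\ref{dep1}).

{\em Step 5: proof of item 2.} By (\ref{exc}), the points to which (\ref{dep1}) applies make up a fraction at least $(1-2^{-d})G_d(t)$ of the cube. If $C_0$ is large enough, then by (\ref{hlo}) each of them is covered with probability greater than $1-2^{-d}$.
\end{proof}

In particular, there is an absolute integer constant $C$ such that, for all $d\ge2$ and all $n$,
$$
V(Q_d,n)\le\bigl(1+O(1/d)\bigr)\,v(d,Cn).
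$$
Indeed, for $n\le d$ the left side vanishes, and for $n>d$ we choose $t\ge1$ with $n=c_0d\sqrt t\,e^t$.

The next corollary closes the gap left in \cite{DFM}. Put
$$
a=\ln2-\frac12,\qquad b=\sqrt{\frac7{12}-\frac{\pi^2}{18}} .
$$

\begin{corollary}\label{cor-cube}
Uniformly in $n$,
\begin{equation}\label{law}
V(Q_d,n)=\Phi\Bigl(\frac{\ln n-ad-\frac32\ln d}{b\sqrt d}\Bigr)+O\Bigl(\frac1{\sqrt d}\Bigr).
\end{equation}
For fixed $0<\vartheta<1$, with constants depending on $\vartheta$,
$$
N(Q_d,\vartheta)\asymp d^{3/2}\Bigl(\frac2{\sqrt e}\Bigr)^d e^{\,b\,\Phi^{-1}(\vartheta)\sqrt d}.
$$
\end{corollary}

\begin{proof}
Integration shows that $\ell(Y_1)$ has mean $a$ and variance $b^2$. By the Berry--Esseen inequality,
\begin{equation}\label{clt}
G_d(t)=\Phi\Bigl(\frac{t-ad}{b\sqrt d}\Bigr)+O\Bigl(\frac1{\sqrt d}\Bigr).
\end{equation}
Let $d$ be large and $ad/2\le\ln n\le2d$. The values of $t$ that give equality in the two hypotheses of Theorem~\ref{th-cube} are both $\ln n-\frac32\ln d+O(1)$. This gives (\ref{law}), and the remaining $n$ follow by monotonicity. Near the level $\vartheta$, the error in (\ref{law}) corresponds to a bounded change of $\ln n$, which proves the second claim.
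\end{proof}

The upper bounds for the cube extend to all zonoids. These include the linear images of cubes of any dimension and the unit balls of $\ell_p^d$ for $p\ge2$.

\begin{theorem}\label{th-zon}
For every $d$-dimensional zonoid $K$ and every $n$,
$$
V(K,n)\le V(Q_d,n).
$$
In particular, a polytope contained in $K$ and having half of its volume has at least $c\,d^{3/2}(2/\sqrt e)^d$ vertices.
\end{theorem}

\begin{proof}
By translation invariance and continuity we may take $K=\sum_k[-w_k,w_k]$. Zero generators are always discarded. Call a generator {\em dependent} if it lies in the span of the others. We use induction on the number of dependent generators. If there are none, $K$ is a linear image of $Q_d$.

Otherwise write $K=K'+[-w,w]$ with $w$ dependent. Let $\pi$ be the orthogonal projection along $w$, and put $K''=\pi K'+[-w,w]$. Both $K'$ and $K''$ are $d$-dimensional, and
$$
\Vol K=\Vol K'+\Vol K''.
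$$
Both have fewer dependent generators than $K$. Indeed, $w$ has been removed or has become independent, while the independent generators remain independent.

Write $n$ given points of $K$ as $X_i'+u_iw$ with $X_i'\in K'$ and $|u_i|\le1$. The function
$$
\varphi(\tau)=\Vol\conv\{X_i'+\tau u_iw\}
$$
is convex by a theorem of Rogers and Shephard \cite{RS}. Hence $\varphi(1)\le\varphi(0)+\lim_{\tau\to\infty}\varphi(\tau)/\tau$. Compressing by the factor $\tau$ along $w$ shows that this limit is the volume of $\conv\{\pi X_i'+u_iw\}\subset K''$. By the induction hypothesis,
$$
\varphi(1)\le V(Q_d,n)\,(\Vol K'+\Vol K'').
$$
The second claim follows from Corollary~\ref{cor-cube}.
\end{proof}

If only the exponent is wanted, a shorter argument works, and the point need not be uniform. The next theorem covers product distributions with identical factors, a basic model in \cite{GT,GGT}.

\begin{theorem}\label{th-prod}
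Let the coordinates of $Y$ be independent copies of a non-constant variable $\eta\in[-1,1]$. Put
$$
\kappa=\EE\,\ell(\eta)-\ell(\EE\eta)
$$
and fix $\varepsilon>0$. As $d\to\infty$, the supremum of $\PP(Y\in\conv M)$ over the sets $M\subset Q_d$ of at most $n$ points tends to $0$ if $n\le e^{(\kappa-\varepsilon)d}$, and to $1$ if $n\ge e^{(\kappa+\varepsilon)d}$.
\end{theorem}

\begin{proof}
Let $\mu=\sigma_{\EE Y}$. By independence, $\EE\sigma_Y(X)=\mu(X)>0$ for every vertex $X$. Put
$$
J(x)=\EE_{\sigma_x}\ln\frac{\sigma_x}{\mu}=\sum_kj(x_k),
$$
where $j(u)=\ell(u)-\ell(\EE\eta)-\ell'(\EE\eta)(u-\EE\eta)$. Then $J(Y)/d\to\kappa$ in probability.

By Carath\'eodory's theorem, $\conv M$ lies in the convex hull of at most $(d+1)n$ vertices $X_i$. Suppose $Y=\sum\lambda_iX_i$ is a convex combination. The distributions $\lambda$ and $\sigma_Y$ have the same one-dimensional marginals, so the $\lambda$-average of $\ln(\sigma_Y/\mu)$ equals $J(Y)$. Hence $\sigma_Y(X_i)/\mu(X_i)\ge e^{J(Y)}$ for some $i$. Each of these ratios has expectation $1$, so for every $t$
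$$
\PP(Y\in\conv M)\le\PP(J(Y)\le t)+(d+1)ne^{-t}.
$$
This proves the first claim.

For the second claim fix $0<\delta<1$. Let $x\in Q_d$ and $H=\{y:(w,y)\ge(w,x)\}$. Move each coordinate of $x$ by at most $\delta$, without decreasing $(w,x)$, into $\{-1,1\}\cup[-1+\delta,1-\delta]$. The resulting point $z$ lies in $H$, and $J(z)\le J(x)+d\,\omega(\delta)$, where $\omega$ is the modulus of continuity of $j$.

Under $\sigma_z$ the variable $W=(w,X-z)$ has $\EE W^4\le(4/\delta)(\EE W^2)^2$. So $\sigma_z(H)\ge\delta/16$ by (\ref{pz}). The variable $\ln(\sigma_z/\mu)$ has variance $O(d)$, so it exceeds $J(z)+d^{2/3}$ with probability $o(1)$. For large $d$ we get
$$
\mu(H)\ge\frac\delta{32}\exp\bigl(-J(x)-d\,\omega(\delta)-d^{2/3}\bigr).
$$
Since $\delta$ is arbitrary, $\alpha_\mu(x)\ge e^{-J(x)-o(d)}$ uniformly in $x$. It remains to draw $M$ from $\mu$ and apply (\ref{hlo}).
\end{proof}

Barycentric coordinates also give the optimal order of the coefficient in (\ref{old-layer}), with explicit constants. Let $U$ be the first coordinate of a uniform point of the unit sphere, and let $F(s)=\PP(U\ge s)$. Put
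$$
\Lambda(d,r)=\max_{r\le s\le1}\frac{s^d-r^d}{1-r^d}\,F(s).
$$
Let $\beta=1/2$ if $r\le1/\sqrt2$, and $\beta=r\sqrt{1-r^2}$ otherwise.

\begin{theorem}\label{th-layer}
Let $d\ge3$ and $0\le r<1$. Then
$$
\frac{\Lambda(d,r)}{4d}\le\sup_n\frac{V(L_{d,r},n)}n\le\frac{e^2\Lambda(d,r)}d\le\frac{3\beta^{d-1}}{d\sqrt{d-1}} .
$$
\end{theorem}

\begin{proof}
Let $M=\{X_1,\dots,X_n\}\subset B_d$. Denote by $R(\rho)$ the radius of the ball with the same volume as $\conv(M\cup\rho B_d)$. We first show that for $\rho\ge0$ and $\varepsilon>0$
\begin{equation}\label{rad}
R(\rho)\le\rho+\frac n{2d\varepsilon}\,\EE(U-\rho+\varepsilon)_+^2 .
\end{equation}
By continuity we may assume $\rho>0$ and replace $\rho B_d$ by an inscribed polytope with the origin in its interior. Let $P$ be the resulting hull and $R$ the corresponding radius. Triangulate the boundary of $P$ without new vertices and join it to the origin.

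For $y\in P$ let $\lambda_0$ and $\lambda_i$ be the barycentric coordinates at the origin and at $X_i$. We put $\lambda_i=0$ if $X_i$ is not a vertex of the simplex containing $y$. All other vertices lie in $\rho B_d$, so for every unit vector $w$
\begin{align*}
(y,w)&\le\rho(1-\lambda_0)+\sum_{i=1}^n\lambda_i\bigl((X_i,w)-\rho\bigr)\\
&\le\varphi(y)+\psi(w),
\end{align*}
where
\begin{align*}
\varphi(y)&=\rho(1-\lambda_0)+\varepsilon\sum_{i=1}^n\Bigl(\frac{d+2}2\lambda_i^2-\lambda_i\Bigr),\\
\psi(w)&=\frac1{2(d+2)\varepsilon}\sum_{i=1}^n\bigl((X_i,w)-\rho+\varepsilon\bigr)_+^2 .
\end{align*}
On a simplex, a barycentric coordinate has mean $1/(d+1)$ and mean square $2/((d+1)(d+2))$. So the mean of $\varphi$ over $P$ is $\rho d/(d+1)$.

Let $\bar\psi$ be the mean of $\psi$ over the sphere. The support function of the set $\{y\in P:\varphi(y)+\bar\psi\le s\}$ has spherical mean at most $s$. This set is therefore empty for $s<0$. For $s\ge0$, Urysohn's inequality shows that it occupies a fraction at most $(s/R)^d$ of $P$. Hence
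$$
\frac{\rho d}{d+1}+\bar\psi\ge\int_0^R\bigl(1-(s/R)^d\bigr)ds=\frac{Rd}{d+1}.
$$
By convexity and rotation invariance, $\bar\psi$ is largest when all $\|X_i\|=1$. This proves (\ref{rad}).

The density of $U$ is $f(s)=k_d(1-s^2)^{(d-3)/2}$, where
$$
k_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac{d-1}{2\pi}} .
$$
It is log-concave, hence so is $F$. Thus $\varepsilon(s)=F(s)/f(s)$ decreases continuously to $0$ on $[0,1)$, and
$$
F(u)\le F(s)\,e^{(s-u)/\varepsilon(s)}\qquad(u\in\RR).
$$
Take $\varepsilon=\varepsilon(s)$ and $\rho=s-\varepsilon$, assuming $\rho\ge0$. Then
$$
\EE(U-\rho+\varepsilon)_+^2=2\!\int_0^\infty\!\! uF(s-2\varepsilon+u)\,du\le2e^2\varepsilon^2F(s),
$$
and (\ref{rad}) becomes
\begin{equation}\label{rad2}
R(\rho)\le\rho+\theta(s)(s-\rho),\qquad\theta(s)=e^2nF(s)/d.
\end{equation}

Choose $s$ with $\rho=r$. If $\theta(s)\le1$, then (\ref{rad2}) and the convexity of the $d$-th power give
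$$
R(r)^d-r^d\le\theta(s)(s^d-r^d).
$$
Otherwise increase $s$ until $\theta(s)=1$. Then $\rho\ge r$, so $R(r)\le R(\rho)\le s$ and the same inequality holds. The set $\conv M$ covers a fraction at most $(R(r)^d-r^d)/(1-r^d)$ of the layer. This proves the middle inequality of the theorem.

The right inequality follows from $e^2<3\sqrt{2\pi}$, $(s^d-r^d)/(1-r^d)\le s^d$ and
$$
s^dF(s)\le s^{d-1}\int_s^1uf(u)\,du\le\frac{(s\sqrt{1-s^2})^{d-1}}{\sqrt{2\pi(d-1)}} .
$$

For the left inequality let $s$ attain the maximum in $\Lambda(d,r)$. Draw $n=\lceil3d/F(s)\rceil\le(3d+1/2)/F(s)$ independent uniform points on the unit sphere. Every point of $sB_d$ has depth at least $F(s)$, so by (\ref{hlo}) it is covered with probability at least $7/8$. Hence
$$
\frac{V(L_{d,r},n)}n\ge\frac78\cdot\frac{\Lambda(d,r)}{3d+1/2}\ge\frac{\Lambda(d,r)}{4d}.
$$
\end{proof}

For a whole random set this strengthens Corollary~2 of \cite{SZ20} whenever $d\ge4$.

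\begin{corollary}
Let $d\ge3$, $0\le r<1$, $0<\vartheta<1$ and
$$
n^2<\frac{\vartheta\,d\sqrt{d-1}}{3\beta^{d-1}} .
$$
Then $P(d,r,n)>1-\vartheta$.
\end{corollary}

\begin{proof}
The union bound gives $1-P(d,r,n)\le nV(L_{d,r},n)$, and Theorem~\ref{th-layer} applies.
\end{proof}

The proof of (\ref{old-layer}) uses one fixed rule, Fisher's, and a union bound over the data. Our last theorem shows that this method is universal once the rule is adapted to the region and to the distribution of the new point.

\begin{theorem}\label{th-oneshot}
Let $Y$ be any random point of $\RR^d$, and let $K\subset\RR^d$ be compact. Suppose that $\PP(Y\in\conv M)\le\vartheta$ for every $M\subset K$ with at most $m$ points. Then there is a single one-shot discriminant which, for every finite $M\subset K$, separates $Y$ from $M$ with probability at least
$$
1-\vartheta-\frac{(d+1)|M|}m .
$$
\end{theorem}

\begin{proof}
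Consider the joint laws of $(Y,A)$ in which $Y$ has the given distribution and $\PP(A=0)\le\vartheta$. They form a convex set. For each of them the function
$$
p_A(x)=\PP\bigl(A\ne0,\ (A,x)\ge(A,Y)\bigr)
$$
is upper semicontinuous by Fatou's lemma.

Let $\mu$ be a distribution on $K$. Draw $X_1,\dots,X_{m+1}$ from $\mu$, independently of each other and of $Y$. Let $A$ be $Y$ minus the point of $\conv\{X_1,\dots,X_m\}$ nearest to $Y$. Then $\PP(A=0)\le\vartheta$.

If $A\ne0$ and $(A,X_{m+1})\ge(A,Y)$, then adding $X_{m+1}$ strictly decreases the distance from $Y$ to the hull. The nearest point of the hull of all $m+1$ points is a convex combination of at most $d+1$ of them. So there are at most $d+1$ indices whose removal increases this distance. By exchangeability,
$$
\int p_A\,d\mu\le\frac{d+1}{m+1}<\frac{d+1}m .
$$

This integral is affine in the law of $(Y,A)$. It is also affine and upper semicontinuous in $\mu$, which ranges over a weakly compact convex set. Under these conditions Fan's minimax theorem \cite{Fan} allows us to exchange $\sup_\mu$ and $\inf_A$. Hence some admissible $A$ has $p_A(x)\le(d+1)/m$ for all $x\in K$. A union bound over $M$ finishes the proof.
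\end{proof}

\section{Comparison of the results}

The estimates (\ref{old-layer}) and (\ref{old-cube}) are linear in $n$. We first find the best coefficients in estimates of this form.

\begin{statement}\label{st-lin}
Let $\gamma=\int_0^1e^{-\ell(u)}du$, so that $1/\gamma=1.193\ldots$ As $d\to\infty$,
\begin{enumerate}
\item[\rm 1.] $\sup_nV(Q_d,n)/n\asymp d^{-2}\gamma^d$;
\item[\rm 2.] $\sup_nV(L_{d,r},n)/n\asymp d^{-3/2}\beta^d$ for fixed $r$, with constants depending on $r$.
\end{enumerate}
\end{statement}

\begin{proof}
By Theorem~\ref{th-cube}, the first supremum has the order of $\sup_{t\ge1}G_d(t)e^{-t}/(d\sqrt t)$. Let $\EE'$ refer to the density on $Q_d$ proportional to $e^{-I}$. Then
$$
G_d(t)e^{-t}=\gamma^d\,\EE'\bigl[e^{I-t};\,I\le t\bigr].
$$
Under this density $I$ is a sum of bounded non-constant i.i.d.\ variables with some mean $a_1>0$. By the Berry--Esseen inequality, the last expectation is $O(d^{-1/2})$ for all $t$ and has this order at $t=a_1d$. By Chebyshev's inequality it is $O(1/d)$ for $t\le a_1d/2$. This proves item 1.

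For item 2 take $s=\max(r,1/\sqrt2)+1/d$. Then $s^d-r^d\ge s^d/2$ and $F(s)\ge f(s+1/d)/d$. So $\Lambda(d,r)$ is at least of order $\beta^d/\sqrt d$, and Theorem~\ref{th-layer} gives the claim.
\end{proof}

Thus (\ref{old-layer}) loses a factor of order $d^{3/2}$ for $r\le1/\sqrt2$, and an exponential factor for larger $r$. In the cube, no estimate linear in $n$ could have reached the true base $1.213\ldots$

Next we compare linear and one-shot discriminants for a uniform point of the cube. For a one-shot discriminant, take its largest failure probability over the sets of at most $n$ points in $Q_d$. Let $V_1(d,n)$ be the infimum of this quantity over all such discriminants.

\begin{statement}\label{st-one}
Uniformly in $n$,
$$
V_1(d,n)=\Phi\Bigl(\frac{\ln n-ad-\frac12\ln d}{b\sqrt d}\Bigr)+O\Bigl(\frac1{\sqrt d}\Bigr).
$$
To this accuracy the infimum is attained by
$$
A=(\artanh Y_1,\dots,\artanh Y_d).
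$$
\end{statement}

\begin{proof}
Put $t=\ln(n/\sqrt d)$. By (\ref{exc}), $\Delta(Y)\ge\sqrt d/10$ with probability at least $1-2^{-d}$. By (\ref{clt}), $I(Y)$ falls into any given unit interval with probability $O(d^{-1/2})$.

Let $D$ be the event that $I(Y)>t$ and $\Delta(Y)\ge\sqrt d/10$. It is invariant under changes of signs, and $S_{gY}(gX)=S_Y(X)$. Use (\ref{avg}), and (\ref{sq1}) with $d$ in place of $t$. For every $X\in Q_d$ we get
\begin{align*}
\PP(D,\ S_Y(X)\ge0)&\le\EE\bigl[(1+S_Y(X))_+^2;\,D\bigr]\\
&\le\frac C{\sqrt d}\,\EE\bigl[e^{-I(Y)};\,D\bigr]\le\frac{Ce^{-t}}d .
\end{align*}
So $A=\nabla I(Y)$ fails with probability at most $G_d(t)+O(d^{-1/2})$.

Conversely, any one-shot discriminant separates $Y$ from $n$ independent random vertices with probability at most $\EE e^{-n\alpha_\sigma(Y)}$. Apply (\ref{dep1}) with $\max(I(Y),1)$ in place of $t$. This bounds the probability by
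$$
2^{-d}+\EE\exp\bigl(-ce^{t-I(Y)}\bigr)\le1-G_d(t)+O(d^{-1/2}).
$$
It remains to use (\ref{clt}).
\end{proof}

Comparing with (\ref{law}), we see that for a fixed failure probability, looking at the data multiplies the admissible number of points by a factor of order exactly $d$. The factor $d+1$ in Theorem~\ref{th-oneshot} therefore has the right order. The Fisher discriminant loses much more.

\begin{statement}\label{st-fisher}
There are $a'<a$ and sets $M\subset Q_d$ with $|M|\le e^{a'd}$ such that a uniform point of $Q_d$ is Fisher separable from $M$ with probability tending to $0$.
\end{statement}

\begin{proof}
The functions $u$ and $\ell'(u)$ are linearly independent on $[-1/2,1/2]$. So some bounded function $\chi$ supported there has $\int u\chi>0>\int\ell'\chi$. Put $z_k=Y_k+\delta\chi(Y_k)$ with a small fixed $\delta>0$. By the law of large numbers there is $a''\in(0,a)$ such that, with probability tending to $1$,
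$$
(Y,z)>(Y,Y),\qquad I(z)\le a''d.
$$
On this event, (\ref{dep0}) shows that the half-space $\{X:(Y,X)\ge(Y,Y)\}$ has $\sigma$-measure at least $e^{-a''d-o(d)}$. Take $a''<a'<a$. Then $\lfloor e^{a'd}\rfloor$ random vertices meet this half-space with probability tending to $1$, and some realization of them is the required set.
\end{proof}

\section{Conclusion}

We have found, up to a constant factor, how many arbitrarily placed points of the cube a random point can be separated from. No placement is more efficient than random vertices by more than a constant factor, and the resulting separation theorem holds in every zonoid. For product distributions with identical factors we obtained the exact exponent, and for the spherical layer the optimal order of the coefficient in the bound of \cite{SZ20}.

For arbitrary data, the comparison of linear and Fisher discriminants has a two-part answer. Searching for a hyperplane never gains more than a factor of order $d$ over a suitable rule that ignores the data. That rule need not be Fisher's: in the cube, replacing $Y_k$ by $\artanh Y_k$ gains an exponential factor.

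Our proofs do not give the best constants in Theorem~\ref{th-cube}. They also do not determine the uncovered fraction of the cube once it is smaller than $1/d$.

\end{document}
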